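\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed,xcolor}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\eps}{\varepsilon}

\title{Scale-Sensitive Compression:\\ No Polynomial Bound at Twice the Shattering Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every binary class of VC dimension $d$ is now known to have a sample compression scheme of size polynomial in $d$. For real-valued classes, Aiyer, Mansour, Moran, Shao and Waknine showed that $\fat_\gamma(\cF)=d$ yields a scheme with uniform error $2\gamma+\eps$ and size $2^{O(d)}$. We prove that this bound cannot be made polynomial: there are six-valued classes for which every such scheme must keep $2^{\Omega(\sqrt d)}$ examples. The lower bound holds at error $c\gamma$ for every $c<5/2$, for arbitrary reconstruction rules, and with any bounded amount of side information.

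The key ingredient is a family of highly symmetric samples, indexed by a finite group without short coset cycles, and a way to extend their labels to the whole domain while keeping the dimension small. As a complement, we show that at scale $(k+1)(\gamma+\eps)$ the empirical $\ell_\infty$ entropy is $O(kd\,2^{d/k}\log n)$. In particular, it is $O(d^2\log n)$ at a scale that does not depend on $n$.
\end{abstract}

\section{Introduction}

A basic principle of learning theory is that a class is learnable exactly when its samples can be compressed. Littlestone and Warmuth \cite{LW} showed that compression implies learning. Moran and Yehudayoff \cite{MY} proved the converse for binary classes, with schemes of size $2^{O(d)}$ in the VC dimension $d$. Cai et al.\ \cite{Cai} recently reduced the size to $O(d^2\log^2 d)$. In the binary setting, therefore, the two notions are polynomially equivalent.

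For real-valued classes, both sides of this equivalence carry a scale. Aiyer, Mansour, Moran, Shao and Waknine \cite{AMMSW}, sharpening a result of Hanneke, Kontorovich and Sadigurschi \cite{HKS}, showed that fat-shattering dimension $d$ at scale $\gamma$ gives compression with uniform error $2\gamma+\eps$. This is the source of their $O(\log n)$ bound on metric entropy. The size of their scheme is roughly the product of the primal and dual dimensions, which can be $2^{\Theta(d)}$. In view of \cite{Cai}, one might expect that the exponential can be removed here too. Our main result shows that it cannot be replaced by any polynomial.

We first fix the definitions. A class $\cF\subset\mathbb R^{\cX}$ \emph{$\gamma$-shatters} $p_1,\dots,p_d$ if there are thresholds $u_1,\dots,u_d$ such that, for each $\sigma\in\{\pm1\}^d$, some $f\in\cF$ has $\sigma_i(f(p_i)-u_i)\ge\gamma/2$ for all $i$. The largest such $d$ is $\fat_\gamma(\cF)$. An \emph{$\alpha$-sample compression scheme of size $r$ with $b$ bits of side information} is a map
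\[
\rho:(\cX\times\mathbb R)^{\le r}\times\{0,1\}^b\to\mathbb R^{\cX}
\]
with the following property. For every finite $S\subset\cX$ and $f\in\cF$, some sequence of at most $r$ examples $(p,f(p))$ with $p\in S$, together with some $b$ bits, is mapped to a function within $\alpha$ of $f$ at every point of $S$. The schemes of \cite{AMMSW} have $b=0$.

\begin{mdframed}[backgroundcolor=black!5,linewidth=0pt]
\begin{theorem}\label{thm:main}
There is a constant $c_0>0$ such that, for every sufficiently large $d$, some class $\cF\subset\{\pm\frac12,\pm\frac32,\pm\frac52\}^{\cX}$ on a countable domain satisfies:
\begin{enumerate}
\item $\fat_\gamma(\cF)\le d$ for every $\gamma>1$;
\item for every $\alpha<\frac52$ and every $b$, each $\alpha$-sample compression scheme for $\cF$ with $b$ bits of side information has size at least $2^{c_0\sqrt d}$.
\end{enumerate}
\end{theorem}
\end{mdframed}

The proof appears in Section~\ref{sec:lower}. For a concrete instance, take $\gamma=1.1$ and $\eps=0.2$. The class has a $(2\gamma+\eps)$-compression scheme of size $2^{O(d)}$ by \cite{AMMSW}, and none of size $2^{o(\sqrt d)}$. Yet $O(d)$ samples already give uniform convergence with error $\gamma+\eps$ \cite{AHMW}. Thus, at this scale, compression is always possible but can be superpolynomially more expensive than learning.

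\paragraph{Covering Numbers.}
Let $H(\cF,\alpha,n)$ be the logarithm of the largest $\ell_\infty$ covering number, at radius $\alpha$, of a restriction of $\cF$ to $n$ points. Compression gives $H(\cF,2\gamma+\eps,n)\le 2^{O(d)}\log n$. Theorem~\ref{thm:main} shows that this argument cannot give a coefficient polynomial in $d$. Our second result lowers the coefficient at larger radii by a different argument.

\begin{mdframed}[backgroundcolor=black!5,linewidth=0pt]
\begin{theorem}\label{thm:cover}
Let $\cF\subset[-1,1]^{\cX}$ satisfy $\fat_\gamma(\cF)\le d$, where $d\ge1$. For all $\eps\in(0,1)$ and integers $k\ge1$, $n\ge2$,
\[
H\big(\cF,(k+1)(\gamma+\eps),n\big)\le C_\eps\,k\,d\,\min\{2^d,\log n\}^{1/k}\log n,
\]
where $C_\eps$ depends only on $\eps$.
\end{theorem}
\end{mdframed}

The proof appears in Section~\ref{sec:cover}. The case $k=1$ recovers the logarithmic bound of \cite{AMMSW}, and $k=d$ gives $O(d^2\log n)$.

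Three questions remain open. Our lower bound stops at error $\frac52\gamma$, and we do not know whether polynomial compression is possible at a larger constant multiple of $\gamma$. We do not close the gap between $2^{\Omega(\sqrt d)}$ and $2^{O(d)}$. Finally, Theorem~\ref{thm:main} concerns compression only and gives no corresponding lower bound on entropy.

\section{Related Work}

Uniformly approximate compression was introduced in \cite{HKS}. Attias, Hanneke and Ramaswami \cite{AHR} reduced it to binary compression for classes of finite pseudo-dimension, a stronger assumption than ours. If only the average error on the sample must be small, compression follows from learning \cite{DMY}, and near-linear schemes are known for the squared loss \cite{ZYW}.

The closest earlier lower bound is that of Alon, Hanneke, Holzman and Moran \cite{AHHM}, who found partial classes of VC dimension one with no bounded compression. Pabbaraju \cite{Pab} transferred it to multiclass learning. Replacing undefined labels by $0$, as in \cite{AMMSW}, rules out bounded compression at error below $\gamma$. That embedding gives nothing at larger errors, where the zero function is a valid reconstruction.

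On the covering side, Alon et al.\ \cite{ABCH} proved an $O(d\log^2n)$ bound. Rudelson and Vershynin \cite{RV} obtained $O(d\log^{1+1/k}n)$ at scale $O(k\gamma)$. Theorem~\ref{thm:cover} caps their extra factor $\log^{1/k}n$ at $2^{d/k}$, at the price of a factor $k$.

Our construction relies on the acyclic groups of Otto \cite{Otto}, developed for finite model theory, and on the digraphs of Anbalagan et al.\ \cite{AHL}, developed for game theory. The use of random priorities and their records is borrowed from randomized search trees \cite{SA}. The proof of Theorem~\ref{thm:cover} combines the sparsification of \cite{MY} with conditioning in the spirit of correlation rounding \cite{RT}. Its repeated shrinking of a hypothesis family resembles \cite{MSWY}.

\section{Proof Overviews}

\subsection{Proof Overview of Theorem~\ref{thm:main}}

We index the functions by a finite group $G$. The domain is divided into \emph{sites}, each of which has a \emph{type}. An element $g\in G$ owns one site of each type and places a threshold there. Its sample consists of the binary searches for these thresholds. For every set $T$ of at most $r$ types, a large subgroup fixes the sites and thresholds of the types in $T$, and moves the threshold at one further site. Hence no $r$ examples determine the labels of the sample.

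The difficulty is to define $f_g$ on the sites that $g$ does not own. Two elements can share the sites of any $r$ types, so a constant default value would create large shattered sets. We must instead guess the thresholds at nearby sites. Because $G$ has no short coset cycles, sites overlap locally as in a tree, and there is a canonical guess whenever a guess is possible. It determines the sign of $f_g$.

The magnitude of $f_g$ is $\frac52$ at owned sites, $\frac32$ at \emph{trusted} sites, and $\frac12$ elsewhere. Trusted sites must be easy to separate from sites where no guess is possible. Untrusted sites must be easy to separate from owned sites. We achieve both by consulting only $O(\log r)$ of the owned sites adjacent to a given site, namely the records of a random priority order. There are few records, which gives the first separation. The relevant record also changes only $O(\log r)$ times as owned sites are deleted, which gives the second. Each record takes about $\log r$ bits to name, so the dimension is $O(\log^2r)$.

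\subsection{Proof Overview of Theorem~\ref{thm:cover}}

We approximate $f$ by a random $h\in\cF$ and measure the cost by the mutual information $I(f;h)$. After passing to a large subclass, no short list of points chosen from $f$ reveals much about $h$. Resampling $h$ given its values on such a list then reduces the cost by a large factor and adds about $\gamma$ to the error. After $k$ rounds we can afford enough independent copies of $h$ to approximate $f$ everywhere.

\section{Proofs of the Compression Results}\label{sec:lower}

Fix integers $r\ge2$ and $b\ge0$. Put $L=100(r+1)$ and $\lambda=1+\ln(r+1)$.

\subsection{Types and Sites}

\begin{fact}[\cite{AHL}]\label{fact:digraph}
For all $p,q$ there is a finite digraph with no directed cycle of length at most $p$, in which every set of at most $q$ vertices lies in the out-neighborhood of some vertex.
\end{fact}

Take such a digraph with $p=r+1$ and $q=2r^2$. A \emph{type} is a triple $\tau=(e,Z_1,Z_2)$, where $e$ is a vertex and $Z_1\subseteq Z_2$ are sets of out-neighbors of $e$ with $|Z_1|\le r$ and $|Z_2|\le2r^2$. Let $\cT$ be the set of types, and define
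\[
\tau\succ\sigma\iff e(\sigma)\in Z_1(\tau)\text{ and }Z_1(\sigma)\subseteq Z_2(\tau),
\qquad
\tau\gg\sigma\iff e(\sigma)\in Z_2(\tau).
\]

\begin{lemma}\label{lem:types}
\begin{enumerate}
\item If $\tau\succ\sigma$, or $\tau\succ\tau'\succ\sigma$ for some $\tau'$, then $\tau\gg\sigma$.
\item The relation $\gg$ has no cycle of length at most $r+1$. In particular, it is irreflexive and asymmetric.
\item For every $T\subseteq\cT$ with $|T|\le r$, there is a type $\beta(T)\notin T$ with $\beta(T)\succ\tau$ for all $\tau\in T$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first item is immediate. A cycle of $\gg$ gives a closed walk of the same length in the digraph, which proves the second. For the third, take $Z_1=\{e(\tau):\tau\in T\}$ and $Z_2=Z_1\cup\bigcup_{\tau\in T}Z_1(\tau)$, and choose $e$ by Fact~\ref{fact:digraph}.
\end{proof}

For each set of at most $r+1$ types, fix a \emph{listing}: a linear order in which $\tau$ precedes $\sigma$ whenever $\tau\gg\sigma$. Since $\cT$ depends only on $r$, we can also fix an integer $m$ with
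\begin{equation}\label{eq:m}
2^{|\cT|+1-m}<(m|\cT|+1)^{-2r}\,2^{-2b}.
\end{equation}

The next fact is the existence of finite $L$-acyclic groups, phrased in terms of cosets.

\begin{fact}[\cite{Otto}]\label{fact:otto}
For every finite set $E$ and every $L$, there is a finite group $G$ generated by distinct involutions indexed by $E$, with the following properties.
\begin{enumerate}
\item $\langle A\rangle\cap\langle A'\rangle=\langle A\cap A'\rangle$ for all $A,A'\subseteq E$.
\item For $3\le n\le L$, there is no cyclic sequence of $n$ cosets $g_i\langle A_i\rangle$, with $A_i\subseteq E$, in which every two consecutive cosets meet and no three consecutive cosets have a common element.
\end{enumerate}
\end{fact}

Apply this to the generators $(T,i)$, where $T\subseteq\cT$, $|T|\le r$ and $1\le i\le2^m$. Define the subgroups
\[
H_T=\langle(T,i):i\le 2^m\rangle,\qquad
G_\tau=\langle(T,i):\tau\in T\rangle,\qquad
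\widehat G_\tau=\langle(T,i):\tau\in T\cup\{\beta(T)\}\rangle.
\]

\begin{lemma}[Thresholds]\label{lem:thresholds}
There are maps $\theta_\tau:G\to\{0,\dots,2^m-1\}$, with $\theta_\tau$ constant on left cosets of $G_\tau$, such that for every $T$ and independent uniform $g\in G$, $h\in H_T$,
\[
\Pr[\theta_{\beta(T)}(g)=\theta_{\beta(T)}(gh)]\le2^{|\cT|+1-m}.
\]
\end{lemma}
\begin{proof}
Give the cosets independent uniform values. Since $\beta(T)\notin T$, Fact~\ref{fact:otto} gives $H_T\cap G_{\beta(T)}=\{1\}$. The displayed probability therefore has expectation at most $2^{-m}+1/|H_T|\le2^{1-m}$. Sum over the at most $2^{|\cT|}$ sets $T$, and fix an outcome at which the sum is at most its expectation.
\end{proof}

A \emph{site} $x$ consists of a type $\tau(x)$ and a left coset of $\widehat G_{\tau(x)}$. We write $x$ for this coset too, and apply $\succ$, $\gg$, $e$ and $Z_2$ to sites through their types. Let $\Gamma$ be the graph in which distinct sites are adjacent if their cosets meet. Adjacent sites have different types. We write $N[x]$ for the closed neighborhood of $x$, and put
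\[
K_g=\{x:g\in x\},\qquad B(x)=\{x\}\cup\{y\in N[x]:x\succ y\}.
\]
Thus $K_g$ is a clique with one site of each type. A \emph{hole} is an induced cycle of length at least four.

\begin{lemma}\label{lem:geometry}
\begin{enumerate}
\item $\Gamma$ has no hole of length at most $L$, and each clique is contained in some $K_g$.
\item If $y\in N[x]\setminus B(x)$, then $\theta_{\tau(x)}$ is constant on $x\cap y$. Denote its value by $\theta(x|y)$.
\item If $y,y'\in N[x]$ are joined by a walk that has fewer than $L$ vertices and avoids $B(x)$, then $\theta(x|y)=\theta(x|y')$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. A short hole contradicts Fact~\ref{fact:otto}(2). By the case $n=3$ of that fact, three pairwise intersecting cosets have a common element. By Fact~\ref{fact:otto}(1), a nonempty intersection of two cosets is again of the form $g\langle A\rangle$. In a pairwise intersecting family we may therefore replace two members by their intersection, and conclude by induction.

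2. The set $x\cap y$ is a coset of the group generated by those $(T,i)$ with $\tau(x),\tau(y)\in T\cup\{\beta(T)\}$. For such a generator, $\tau(x)=\beta(T)$ would force $\tau(y)\in T$ and hence $x\succ y$. So $\tau(x)\in T$, and the generator lies in $G_{\tau(x)}$.

3. By splitting the walk, we may assume that $y\ne y'$ and that its interior avoids $N[x]$. Then $y,y'$ are adjacent: otherwise a shortest path between them, among the vertices of the walk, forms a hole with $x$. So $x,y,y'$ have a common element, at which both values can be computed.
\end{proof}

Fix $g\in G$. The \emph{pool} of a site $x\notin K_g$ is $P(x)=N[x]\cap K_g$.

\begin{lemma}[Pools]\label{lem:pools}
Every pool has at most $r+1$ elements. If $U$ is disjoint from $K_g$ and induces a connected graph of diameter at most $L-3$, then one of the pools $P(u)$, $u\in U$, contains all the others.
\end{lemma}
\begin{proof}
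The clique $P(x)\cup\{x\}$ lies in some $K_{g'}$, and $g'\ne g$. The element $g^{-1}g'$ belongs to $\widehat G_{\tau(y)}$ for every $y\in P(x)$. By Fact~\ref{fact:otto}(1), the defining generator sets of these groups share a generator $(T,i)$. Hence all types in $P(x)$ lie in $T\cup\{\beta(T)\}$.

Next, choose $u\in U$ with $|P(u)|$ largest. Suppose that some $a'\in K_g\setminus P(u)$ has a neighbor in $U$. Let $u=u_0,\dots,u_n$ be a shortest path in $U$ to such a neighbor. Given $a\in P(u)$, let $u_i$ be its last neighbor on the path. If $i<n$, then $a,u_i,\dots,u_n,a'$ is a hole of length at most $L$. Therefore $P(u_n)\supseteq P(u)\cup\{a'\}$, a contradiction.
\end{proof}

\subsection{The Function Class}

All notions in this subsection are relative to an element $g\in G$.

\paragraph{Signs.}
A site $x$ is \emph{visible} if some walk with at most four vertices starts in $K_g$, avoids $B(x)$, and ends at a neighbor $y$ of $x$. In that case put $\widehat\theta_g(x)=\theta(x|y)$. Two such walks can be joined through the clique $K_g$, so this is well defined by Lemma~\ref{lem:geometry}(3). If $x$ is not visible, put $\widehat\theta_g(x)=0$.

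A site $x\in K_g$ is visible through the site of type $\beta(\{\tau(x)\})$ in $K_g$. It therefore has $\widehat\theta_g(x)=\theta_{\tau(x)}(g)$.

\paragraph{Magnitudes.}
A \emph{seed} is a pair $(\ell,\pi)$ of independent uniform choices: an integer $\ell\in\{3,\dots,40(r+1)+2\}$ and a bijection $\pi:\cT\to\{1,\dots,|\cT|\}$.

For $x\notin K_g$, let $P_\ell(x)$ be the union of the pools of all sites within distance $\ell$ of $x$ in $\Gamma-K_g$. By Lemma~\ref{lem:pools} it has at most $r+1$ elements, so it is ordered by the listing of its types. A \emph{record} of a set $P\subseteq P_\ell(x)$ is an element of $P$ whose $\pi$-value is smaller than that of every earlier element of $P$. Given $\ell$, the expected number of records is $\sum_{i\le|P|}1/i\le\lambda$.

An \emph{ascent} from $x$ is a path in $\Gamma-K_g$ that starts at $x$, has at most two edges, and along which each pool contains the previous one. The one-vertex path is allowed. A seed \emph{masks} $x$ if some ascent from $x$ ends at a site $y$ such that
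\[
x\gg t\quad\text{for every record $t$ of }P(y)\subseteq P_\ell(x).
\]
We call $x$ \emph{trusted} if it is masked with probability at most $1/2$. Put $w_g(x)=\frac52$ if $x\in K_g$, $w_g(x)=\frac32$ if $x$ is trusted, and $w_g(x)=\frac12$ otherwise.

\paragraph{The class.}
The domain consists of the points $(x,j)$, where $x$ is a site and $1\le j<2^m$. We define $\cF_{r,b}=\{f_g:g\in G\}$ by
\[
f_g(x,j)=\begin{cases}w_g(x)&\text{if }j\le\widehat\theta_g(x),\\-w_g(x)&\text{otherwise.}\end{cases}
\]

Call $x$ \emph{firm} if $w_g(x)\ge\frac32$. Every firm site has an \emph{anchor}, by which we mean a site $a\in K_g\cap N[x]$ with $x\not\gg a$. Indeed, if $x\in K_g$ we take $a=x$. If $x\notin K_g$ has no anchor, the one-vertex ascent shows that every seed masks $x$. In particular, firm sites are visible.

\begin{prop}\label{prop:hard}
For $\alpha<\frac52$, the class $\cF_{r,b}$ has no $\alpha$-sample compression scheme of size $r$ with $b$ bits of side information.
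\end{prop}
\begin{proof}
Binary search identifies $\theta\in\{0,\dots,2^m-1\}$ with $m$ queries of the form ``is $j\le\theta$?''. Any two different values give opposite answers to a query that occurs in both searches. Let $S_g$ consist of the points $(x,j)$ such that $x\in K_g$ and $j$ is a query in the search for $\theta_{\tau(x)}(g)$. On $S_g$, the function $f_g$ gives the answers to these queries, with magnitude $\frac52$.

Suppose that a scheme exists, and fix a valid message for each $(S_g,f_g)$. Define its \emph{shape} to be the side information together with, for each example kept, the type of its site and its position in the search. There are at most $(m|\cT|+1)^r2^b$ shapes. So some shape is used by a set $A\subseteq G$ of density $\delta\ge(m|\cT|+1)^{-r}2^{-b}$. Let $T$ be the set of types in that shape.

Let $g,gh\in A$ with $h\in H_T$. These two elements have the same site and threshold for every type in $T$. They therefore send the same message. The reconstruction has error below $\frac52$, so it has the correct sign on both samples. The two elements also have the same site of type $\beta(T)$, and hence their thresholds there must agree. Applying Cauchy--Schwarz over the cosets of $H_T$, we obtain
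\[
\Pr[\theta_{\beta(T)}(g)=\theta_{\beta(T)}(gh)]\ge\Pr[g\in A,\ gh\in A]\ge\delta^2 .
\]
This contradicts Lemma~\ref{lem:thresholds} and \eqref{eq:m}.
\end{proof}

\subsection{Shattering Lemmas}

\begin{lemma}[Signs]\label{lem:signs}
Let $p_1,p_2$ be points at distinct sites $x_1,x_2$.
\begin{enumerate}
\item If $x_2\in B(x_1)$, then $f_g(p_2)$ has the same sign for all $g$ for which $x_1$ is firm.
\item If $x_2\notin B(x_1)$ and $x_1\notin B(x_2)$, then some pair of signs on $p_1,p_2$ is realized by no $g$ for which both sites are visible.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $a$ be an anchor of $x_1$. Since $x_1\succ x_2$, Lemma~\ref{lem:types} shows that neither $a$ nor $x_1$ lies in $B(x_2)$. The walk $a,x_1$ gives $\widehat\theta_g(x_2)=\theta(x_2|x_1)$, which does not depend on $g$. Here and below, immediate repetitions in a walk are omitted.

2. Consider only those $g$ for which both sites are visible. Put $g$ in $A_i$ if some walk with at most five vertices leads from $K_g$ to $x_{3-i}$ and avoids $B(x_i)$.

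Every such $g$ lies in $A_1\cup A_2$. To see this, take a walk witnessing that $x_1$ is visible. If it avoids $B(x_2)$, appending $x_1$ shows that $g\in A_2$. Otherwise, following it into $B(x_2)$ and then moving to $x_2$ shows that $g\in A_1$.

Let $g,g'\in A_i$. The neighbors of $x_i$ that define $\widehat\theta_g(x_i)$ and $\widehat\theta_{g'}(x_i)$ are joined by a walk through $K_g$, $x_{3-i}$ and $K_{g'}$. It has at most $18$ vertices and avoids $B(x_i)$. By Lemma~\ref{lem:geometry}(3), the two values agree. So there is a sign $s_i$ taken at $p_i$ by all $g\in A_i$, and $(-s_1,-s_2)$ is not realized.
\end{proof}

\begin{lemma}[Choosing a Seed]\label{lem:seed}
Fix $g$ and $x\notin K_g$. Let $U$ be a nonempty set of sites within distance two of $x$ in $\Gamma-K_g$. For each $u\in U$, let $E_u$ be a set of seeds of probability at least $1/2$. Let $\xi\ge0$ be a function of the seed with $\E\xi\le\lambda$. Then some seed lies in at least $|U|/4$ of the sets $E_u$, has $\xi\le10\lambda$, and has $P_\ell(u)=P_\ell(x)$ for all $u\in U$.
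\end{lemma}
\begin{proof}
The fraction of the events that occur lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. By Markov's inequality, $\xi>10\lambda$ has probability at most $1/10$. Finally,
\[
P_{\ell-2}(x)\subseteq P_\ell(u)\subseteq P_{\ell+2}(x).
\]
For $i\le40(r+1)+4$, the sets $P_i(x)$ increase with $i$ and have size at most $r+1$, by Lemma~\ref{lem:pools}. So the outer two sets differ for at most $4(r+1)$ values of $\ell$, which has probability at most $1/10$. Since $1/3>2/10$, a suitable seed exists.
\end{proof}

We also use the following case of the disambiguation theorem of \cite{AHHM}.

\begin{fact}[\cite{AHHM}]\label{fact:dis}
Let $\mathcal C$ be a family of partial functions from $\{1,\dots,k\}$ to $\{\pm1\}$ that does not realize all four sign patterns on any pair of coordinates. Then there is a set of $k^{O(\log k)}$ total functions containing an extension of every member of $\mathcal C$.
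\end{fact}

\begin{prop}\label{prop:fat}
For every $\gamma>1$ we have $\fat_\gamma(\cF_{r,b})\le C\log^2r$, where $C$ is absolute.
\end{prop}
\begin{proof}
At each point of a $\gamma$-shattered set, the high and low values differ by at least $2$. So there is $u\in\{\pm\frac12,\pm\frac32\}$ such that the high values are at least $u+1$ and the low values are at most $u-1$. Losing a factor of four, we may assume that $u$ is the same at all points $p_1,\dots,p_k$. We may also assume that $k$ exceeds a large constant. The sites $x_1,\dots,x_k$ are distinct, because each $f_g(x,j)$ is nonincreasing in $j$.

Let $s$ be the sign of $u$. For every $S\subseteq\{1,\dots,k\}$ there is $g_S\in G$ with
\[
sf_{g_S}(p_i)\ge|u|+1\quad(i\in S),\qquad sf_{g_S}(p_i)\le|u|-1\quad(i\notin S).
\]
For $i\in S$, the site $x_i$ is firm for $g_S$, and $p_i$ has sign $s$. Call $S$ \emph{balanced} if $k/3\le|S|\le2k/3$.

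We will find a family $\mathcal H$ of $k^{O(\log k)}$ sign vectors with the following property. For every balanced $S$, some set $W$ of size at least $k/12$ is contained in $S$ or in its complement, and has one of the forms
\begin{equation}\label{eq:W}
\{i:h_i=-s\ \text{ or }\ J\cap Z_2(x_i)\ne\emptyset\},\qquad
\{i:h_i=s\},\qquad
\{i:h_i=s\ \text{ and }\ J\not\subseteq Z_2(x_i)\},
\end{equation}
where $h\in\mathcal H$, $J\subseteq\bigcup_iZ_2(x_i)$ and $|J|\le10\lambda$.

This suffices. At least half of all sets $S$ are balanced, and each $W$ accounts for at most a $2^{1-k/12}$ fraction of all sets. Hence
\[
2^{k/12}\le12\,k^{O(\log k)}(2kr^2+1)^{10\lambda},
\]
which gives $k=O(\log^2r)$.

\paragraph{Case 1: $|u|=3/2$.}
Here $i\in S$ implies $x_i\in K_{g_S}$. Taking $S=\{1,\dots,k\}$ shows that the sites form a clique. For each $g$, consider the signs of $f_g$ at those $p_i$ whose sites are firm. By the two parts of Lemma~\ref{lem:signs}, Fact~\ref{fact:dis} applies to these partial functions. Let $\mathcal H$ be the resulting family.

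Fix a balanced $S$. Put $g=g_S$, and let $h\in\mathcal H$ extend its signs. If $x_i$ is firm, then $h_i=s$ exactly when $i\in S$. Let $U$ be the set of sites $x_i$ that are not firm. If $U$ is empty, the first form in \eqref{eq:W} with $J=\emptyset$ is the complement of $S$. Otherwise fix $x\in U$.

Let $\mathcal P$ be the family of pools at the ends of ascents from $U$. Each member of $\mathcal P$ contains $O=\{x_i:i\in S\}$ and is contained in $P_\ell(x)$. Moreover, $\mathcal P$ is a chain under inclusion. Indeed, the union of two ascents from the clique $U$ is connected. By Lemma~\ref{lem:pools}, one of its pools contains all the others, and this pool also occurs at the end of its ascent.

Given a seed, let $z$ be the first element of $O$ in the listing of $P_\ell(x)$. For $P\in\mathcal P$, let $t_P$ minimize $\pi$ among the elements of $P$ listed no later than $z$. Then $t_P$ is a record of $P$. No element of $O$ precedes $t_P$, so
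\begin{equation}\label{eq:safe}
x_i\not\gg t_P\qquad\text{for all }i\in S,\ P\in\mathcal P.
\end{equation}
Let $\xi$ be the number of distinct sites $t_P$. For fixed $\ell$, the sets over which we minimize form a chain that does not depend on $\pi$. They are thus initial segments of one sequence of length at most $r+1$. Each $t_P$ is a left-to-right minimum of $\pi$ along that sequence, so $\E\xi\le\lambda$.

Every site of $U$ is masked with probability more than $1/2$. Lemma~\ref{lem:seed} gives a seed with $\xi\le10\lambda$ that masks a quarter of $U$, and for which all sites of $U$ use the same listing as $x$. Each masked site $x_i$ then has $x_i\gg t_P$ for some $P\in\mathcal P$. Put
\[
J=\{e(t_P):P\in\mathcal P\}\cap\bigcup_iZ_2(x_i),
\]
and let $W$ have the first form in \eqref{eq:W}. By \eqref{eq:safe}, $W$ is disjoint from $S$. It contains every index outside $S$ whose site is firm, and a quarter of the remaining indices outside $S$. Hence $|W|\ge k/12$.

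\paragraph{Case 2: $|u|=1/2$.}
Here $f_{g_S}(p_i)$ has sign $s$ exactly when $i\in S$. Comparing $g_{\{i\}}$ with $g_{\{i,j\}}$ and using Lemma~\ref{lem:signs}(1), we get $x_j\notin B(x_i)$ for all $i\ne j$. We next claim that there is a site
\begin{equation}\label{eq:link}
t_{ij}\in\big(N[x_i]\cap N[x_j]\big)\setminus B(x_i).
\end{equation}
If $x_i,x_j$ are adjacent, take $t_{ij}=x_j$. Suppose that they are not adjacent and that no such site exists. Put $g=g_{\{i\}}$ and $g'=g_{\{i,j\}}$, and let $a,a'$ be anchors of $x_i$ for $g,g'$ respectively. Each anchor equals $x_i$ or lies outside $B(x_i)$, so neither belongs to $N[x_j]$. In particular $x_j\notin K_{g'}$. An anchor $a''$ of $x_j$ for $g'$ is therefore a neighbor of $x_j$ outside $B(x_j)$. The walk $a,x_i,a',a''$ avoids $B(x_j)$, and so
\[
\widehat\theta_g(x_j)=\theta(x_j|a'')=\widehat\theta_{g'}(x_j).
\]
But $f_g(p_j)$ and $f_{g'}(p_j)$ have opposite signs. This proves the claim.

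Now consider, for each $g$, the signs of $f_g$ at those $p_i$ whose sites are visible. By Lemma~\ref{lem:signs}(2), Fact~\ref{fact:dis} applies and gives $\mathcal H$. Fix a balanced $S$, put $g=g_S$, and let $h\in\mathcal H$ extend its signs. If all the sites are visible, take $W=\{i:h_i=s\}=S$.

Otherwise let $x_i$ be invisible. Then $x_i\notin K_g$ and $P(x_i)\subseteq B(x_i)$. We show that every other site $x_j$ lies outside $K_g$ and has an ascent ending at $x_i$. Write $t=t_{ij}$. Both $t$ and $x_j$ lie outside $B(x_i)$, so invisibility forces
\[
K_g\cap\big(N[t]\cup N[x_j]\big)\subseteq B(x_i).
\]
Thus $t,x_j\notin K_g$, and their pools are contained in $P(x_i)$. If $t=x_j$ we are done. If not, $x_i$ and $x_j$ are nonadjacent. Then $t$ and any $a\in P(x_j)$ are common neighbors of theirs, and must be adjacent because there is no hole of length four. Hence $P(x_j)\subseteq P(t)\subseteq P(x_i)$, as required.

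It follows that all invisible sites among $x_1,\dots,x_k$ have the same pool $P$, and that all sites of $U=\{x_j:j\in S\}$ are trusted. Apply Lemma~\ref{lem:seed} at $x_i$, with $E_{x_j}$ the event that $x_j$ is not masked, and with $\xi$ the number of records of $P\subseteq P_\ell(x_i)$. For the resulting seed, let
\[
J=\{e(t):t\text{ is a record of }P\}.
\]
Every invisible site $x_j$ has $J\subseteq Z_2(x_j)$. Every unmasked site $x_j\in U$ has $J\not\subseteq Z_2(x_j)$, since it has an ascent to $x_i$ and uses the same listing. Let $W$ have the third form in \eqref{eq:W}. It contains a quarter of $S$. It contains only indices of visible sites, and for these $h_j=s$ implies $j\in S$. Hence $W\subseteq S$ and $|W|\ge k/12$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:main}}

Place the classes $\cF_{r,b}$, $b\ge0$, on disjoint domains. Extend each function by $-\frac12$ to the other domains, and let $\cF$ be the union of the extended classes. By Proposition~\ref{prop:hard}, for $\alpha<\frac52$ it has no scheme of size $r$, whatever the value of $b$.

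Split a $\gamma$-shattered set into four parts according to $u$, as in Proposition~\ref{prop:fat}. Some function has magnitude at least $\frac32$ throughout a given part, so that part lies in a single domain. Keep one of its points on the side where the magnitude is at least $\frac32$. The remaining points are then shattered by the class belonging to that domain. Hence $\fat_\gamma(\cF)\le4(C\log^2r+1)$ for every $\gamma>1$. Taking $r=\lceil2^{c_0\sqrt d}\rceil$, with $c_0$ sufficiently small, proves the theorem. \qed

\section{Proofs of the Covering Results}\label{sec:cover}

\subsection{Information Lemma}

Logarithms are to base two. Restrict to $|\cX|=n$, and divide $[-1,1]$ into $D=\lceil2/\eps\rceil$ intervals of length at most $\eps$. Keep one function of $\cF$ for each vector of intervals that occurs. At a cost of $\eps$ in the radius, we may thus assume that $|\cF|\le D^n$.

Alon, Hanneke, Moran and Waknine \cite{AHMW} proved that a $[-1,1]$-valued class with $\fat_\gamma\le d$ has empirical $\ell_2$ covers of radius $\gamma/2+\eps$ and log-size $O(d\log^3(e/\eps))$. For fixed $h$, such covers also yield covers of $\{|h'-h|:h'\in\cF\}$. Symmetrization and Massart's lemma then give an integer $m=O_\eps(d)$ such that, for every $h\in\cF$ and distribution $q$ on $\cX$,
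\begin{equation}\label{eq:uc}
\E_{T\sim q^m}\sup_{h'\in\cF}\big(\E_q|h'-h|-\widehat\E_T|h'-h|\big)\le\gamma+\eps,
\end{equation}
where $\widehat\E_T$ denotes the empirical average.

The dual class has dimension $O(2^d/\eps)$ at scale $\gamma+\eps$. This follows by passing to a common threshold and applying Assouad's bound, as in \cite{AMMSW}. Apply the same argument to the dual class, together with McDiarmid's inequality, or else use Hoeffding's inequality with a union bound over $\cX$. We obtain an integer $s=O_\eps(\min\{2^d,\log n\})$ such that, for every distribution $p$ on $\cF$,
\begin{equation}\label{eq:dual}
\Pr_{h_1,\dots,h_s\sim p}\Big[\Big\|\frac1s\sum_ih_i-\E_ph\Big\|_\infty\le\gamma+3\eps\Big]\ge\frac12 .
\end{equation}

A \emph{channel} on a nonempty $V\subseteq\cF$ assigns to each $f\in V$ a distribution $p_f$ on $\cF$. Its \emph{error} is $\max_{f,x}\E_{h\sim p_f}|h(x)-f(x)|$. Its \emph{cost} $I_V$ is the mutual information $I(f;h)$ when $f$ is uniform on $V$.

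\begin{lemma}\label{lem:info}
Every nonempty $V$ has a channel of error at most $\gamma+2\eps$ and cost at most $m\log(nD)$. If $V$ has a channel of error at most $\alpha$ and cost at most $c$, where $c>0$, then for every $R>0$ some $V'\subseteq V$ with $|V'|\ge2^{-R}|V|$ has a channel of error at most $\alpha+\gamma+2\eps$ and cost at most
\[
\frac cR\,m\log n+m\log D.
\]
\end{lemma}
\begin{proof}
We start with the second statement. Put $\eta=c/R$, and choose a nonempty $V'$ minimizing $I_{V'}+\eta\log(|V|/|V'|)$. Comparison with $V$ gives $|V'|\ge2^{-R}|V|$. Let $f$ be uniform on $V'$, and let $T:V'\to\cX^m$ be any map. Comparing $V'$ with each nonempty fiber of $T$ and averaging gives
\begin{equation}\label{eq:sdpi}
I(T;h)=I(f;h)-I(f;h\mid T)\le\eta\,m\log n .
\end{equation}

The channels satisfying the desired cost bound form a compact convex set. By the minimax theorem, it suffices to bound the error on average under an arbitrary distribution on $V'\times\cX$. Let $q_f$ be its conditional distribution on $\cX$ given $f$, chosen arbitrarily if $f$ has mass zero. By \eqref{eq:uc}, we can choose $T(f)\in\cX^m$ so that the supremum there, with $q=q_f$, has mean at most $\gamma+\eps$ over $h\sim p_f$.

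Keep $f$ uniform on $V'$. Let $Y$ list the intervals containing the values of $h$ on $T$. Draw $h'$ afresh from the conditional law of $h$ given $(T,Y)$. Then $h'$ and $h$ differ by at most $\eps$ on $T$. So, for each $f$, the error of $h'$ averaged over $q_f$ is at most $\alpha+\gamma+2\eps$. By data processing,
\[
I(f;h')\le I(T,Y;h')=I(T,Y;h)\le I(T;h)+m\log D.
\]
Together with \eqref{eq:sdpi}, this is the desired cost bound.

For the first statement, run the same argument with $V'=V$ and $h=f$, using $I(T;h)\le m\log n$ in place of \eqref{eq:sdpi}.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:cover}}

Put $A=2s^{1/k}$ and $R=Am\log n$, and let $V\subseteq\cF$ be nonempty. Apply the first part of Lemma~\ref{lem:info} once and the second part $k-1$ times. We obtain $V'\subseteq V$ with $|V'|\ge2^{-(k-1)R}|V|$, and a channel on $V'$ of error at most $k(\gamma+2\eps)$ and cost at most
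\[
c=A^{1-k}m\log n+2m\log D.
\]

Draw $f$ uniformly from $V'$, and let $\bar h$ be the average of $s$ independent outputs of the channel on $f$. Then $I(f;\bar h)\le sc$. By \eqref{eq:dual}, with probability at least $1/2$ the function $f$ is within $\alpha=k(\gamma+2\eps)+\gamma+3\eps$ of $\bar h$. Fano's inequality shows that some ball of radius $\alpha$ contains at least a $2^{-2sc-2}$ fraction of $V'$.

This ball contains at least a $2^{-M}$ fraction of $V$, where $M=(k-1)R+2sc+2$. Since $V$ was arbitrary, greedy covering uses at most $1+2^Mn\ln D$ balls. We have $sA^{1-k}\le A$ and $s=O_\eps(\log n)$, so
\[
M=O_\eps\big(kd\min\{2^d,\log n\}^{1/k}\log n\big).
\]
Including the initial discretization, the radius is at most $(k+1)(\gamma+4\eps)$. Replacing $\eps$ by $\eps/4$ completes the proof. \qed

\end{document}
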